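\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta_{\star}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\textbf{Unbiased Maximum Likelihood for Partially Observed Diffusions with Finite Variance and Finite Expected Cost}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the computation of the maximum likelihood estimate (MLE) for a diffusion that is observed with noise at finitely many times. Randomized stochastic approximation gives unbiased estimators of the MLE, but we show that at its usual rate of convergence it cannot combine finite variance with finite expected cost. We construct an unbiased estimator of a non-degenerate global MLE that has finite moments of all orders. If the model has $k\geq3$ derivatives in the parameter, its cost has a finite moment of order $(k-1)/2$. A mean square error of $\varepsilon^2$ therefore costs $\mathcal{O}(\varepsilon^{-2})$, which is optimal. The coefficients may be unbounded, the diffusion matrix may depend on the parameter and is only locally elliptic and H\"older, and the drift and observation density are only measurable in the state. For bounded models with known constants we also give an unbiased estimator of finite expected cost that always lies in the parameter space.
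\end{abstract}

\section{Introduction}

Let $\Theta\subset\R^m$ be a compact box and let $p:\Theta\to\R$ be a function that cannot be evaluated, with a unique maximizer $\ts$. We seek a random vector $\widehat\theta$, produced by finitely many operations, such that $\E[\widehat\theta]=\ts$. In the case of interest, $p$ is the likelihood of a fixed data set under a partially observed diffusion. Independent copies of $\widehat\theta$ can be generated in parallel and averaged. The total work then follows the Monte Carlo rate if the variance and the expected cost are both finite, while the time to completion depends on the higher moments of the cost.

Awadelkarim, Jasra and Ruzayqat \cite{ajr} obtain such a $\widehat\theta$ from Markovian stochastic approximation (MSA). They use the coupled particle filters of \cite{hhj} and randomize, as in \cite{rg}, both the time step and the number of iterations. Their Theorem 3.1 asserts unbiasedness, and they leave the finiteness of the variance and of the expected cost open. Alvarez and Jasra \cite{aj} prove finite variance for a variant based on diffusion bridges, which allows parameters in the diffusion coefficient. Their assumptions include two-sided bounds on the particle weights, uniform in the discretization. For the version of the method for inverse problems, an infinite expected cost is anticipated in \cite{chada}. To our knowledge, no unbiased estimator of this MLE has been shown to have both finite variance and finite expected cost.

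Both properties are known for convex stochastic programs, through the antithetic construction of Blanchet, Glynn and Pei \cite{bg,bgp}, which is the closest method to ours. The analysis in \cite{bgp} uses convex sample objectives with exponential moments, and their exact optimizers. None of these is available here. Moreover, its increments have size $2^{-j}$ at cost $2^j$, which is too large for the estimator and its cost both to have finite variance. All of the estimators mentioned so far divide by small probabilities and can fall outside $\Theta$.

Our results are the following.
\begin{enumerate}
\item We give an unbiased estimator of the global MLE, with no concavity assumption, that has all moments finite. Its cost has finite mean, and finite moments of any prescribed order if the model is smooth in $\theta$.
\item For bounded models with known constants, we give an unbiased estimator with values in $\Theta$ and finite expected cost.
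\item We show that the resulting cost $\mathcal{O}(\varepsilon^{-2})$ is optimal, and that the estimator of \cite{ajr} cannot have finite variance and finite expected cost when MSA converges at its usual rate.
\end{enumerate}

The first result rests on antithetic differences of arbitrary order. They combine the idea of \cite{bg} with the weights of the generalized jackknife \cite{sgo}; see \cite{lp} for extrapolation in multilevel methods. The second uses increments that are small on every outcome, an idea taken from Bernoulli factories \cite{np,hnp}. Both need a smooth random function with mean $p$. Functions of this kind were used for Monte Carlo maximum likelihood in \cite{bpr}. Ours is built from the parametrix estimators of \cite{bk,ak}, in a Gaussian bridge form of the type used in \cite{bjl}. We add a standard resampling identity (see e.g.\ \cite{adh}) and a localization of the coefficients, a device mentioned in \cite{bll}.

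Section \ref{sec:meth} presents the debiasing method for a general $p$. Section \ref{sec:diff} specializes it to diffusions and states the main theorem in Section \ref{sec:theory}. The assumptions and proofs are collected in Appendix \ref{app}.

\section{Methodology}\label{sec:meth}

\subsection{Problem Formulation}

Cost is the number of operations. An operation is an arithmetic step or comparison on real numbers, an evaluation of a standard function, a draw from a standard distribution or from the reference initial law, or a pointwise evaluation of a function defining the model or of one of its $\theta$-derivatives.

Fix an integer $k\geq3$ and set
$$r=k-2,\qquad \gamma=(k-1)/2.$$
Write $\|f\|_{C^k}=\max_{i\leq k}\sup_\Theta|\nabla^if|$, using operator norms. A \emph{$k$-sampler} for $p$ generates a random function $F\in C^k(\Theta)$ such that
\begin{equation}\label{eq:sampler}
\E[F(\theta)]=p(\theta)\ \text{ for all }\theta,\qquad \E\|F\|_{C^k}^q<\infty\ \text{ for all }q\geq1,\qquad \E[\mathsf{C}^{\gamma}]<\infty.
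\end{equation}
Here the random variable $\mathsf{C}\geq1$ bounds the cost of generating $F$, and the cost of each evaluation of $F$ and its derivatives up to order $k$. It follows that $p\in C^k(\Theta)$ and $\nabla^ip=\E[\nabla^iF]$. We write $F_1,F_2,\dots$ for independent copies and $\overline F_N=N^{-1}\sum_{i\leq N}F_i$.

\subsection{Debiasing the Sample Maximizer}

Define an approximate maximizer $\Psi(F_1,\dots,F_N)\in\Theta$ as follows. Put $f=\overline F_N$ and $b=\lceil\log_2N\rceil+1$. Maximize $f$ over the regular grid of $\Theta$ with $b+1$ points per axis, breaking ties by a fixed rule. From that point take $b$ Newton steps $\theta\mapsto\theta-\nabla^2f(\theta)^{-1}\nabla f(\theta)$, projecting onto $\Theta$ after each one and staying in place if the Hessian is singular.

Let $c_s=(-1)^{r-s}s^r/(s!(r-s)!)$ for $1\leq s\leq r$. These are the Lagrange weights at $0$ for the nodes $1/s$. Hence every polynomial $\pi$ of degree at most $r-1$ satisfies
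\begin{equation}\label{eq:lagrange}
\sum_{s=1}^rc_s\,\pi\Big(\frac1s\Big)=\pi(0)=\sum_{s=1}^rc_s\,\pi\Big(\frac1{2s}\Big).
\end{equation}

\begin{algo}[Antithetic debiasing of order $r$]\label{alg:main}\leavevmode
\begin{enumerate}
\item Draw $J\geq0$ with $\Pb(J\geq j)=2^{-\gamma j}(j+1)^{-m\gamma-2}$. Denote its mass function by $\Pb_J$.
\item If $J=0$, set $\xi_0=\sum_{s=1}^rc_s\Psi(F_1,\dots,F_s)$.
\item If $J=j\geq1$, draw $2r$ blocks, each of $2^{j-1}$ copies of $F$. For each non-empty set of blocks, apply $\Psi$ to their union. Let $A_s$ be the average of the results over all sets of $s$ blocks, and set
$$\xi_j=\sum_{s=1}^rc_s(A_{2s}-A_s).$$
\item Return $\widehat\theta=\xi_J/\Pb_J(J)$.
\end{enumerate}
\end{algo}

For $r=1$, Step 3 is the antithetic difference of \cite{bg}. For general $r$, averaging over all sets of blocks cancels the first $r$ orders of the expansion of $\Psi$ on every outcome, and not merely in expectation.

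\section{Application to Partially Observed Diffusions}\label{sec:diff}

\subsection{Model}

The model is defined for $\theta$ in $\Theta^+=\Theta+[-1,1]^m$; after rescaling $\theta$, any neighbourhood of $\Theta$ will do. The hidden process in $\R^d$ solves
$$dX_t=a_\theta(X_t)dt+\sigma_\theta(X_t)dB_t,\qquad X_0\sim g_{\theta,0}(x)\mu(dx),$$
where $B$ is a Brownian motion and $\mu$ is a fixed probability measure. Put $\Sigma_\theta=\sigma_\theta\sigma_\theta^\top$. The observation at time $t\in\{1,\dots,T\}$ has conditional density $g_\theta(X_t,\cdot)$. The likelihood of the data $y_1,\dots,y_T$ is
$$p(\theta)=\E_\theta[G_\theta(X_0,\dots,X_T)],\qquad G_\theta(x_{0:T})=g_{\theta,0}(x_0)\prod_{t=1}^Tg_\theta(x_t,y_t).$$

We say that the model is \emph{$\Lambda$-bounded}, with exponent $\alpha\in(0,1]$, if for all $\theta\in\Theta^+$ and all $\theta$-derivatives $\partial^\beta$ with $|\beta|\leq k$,
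\begin{equation}\label{eq:bounded}
\Sigma_\theta\geq\Lambda^{-1}I,\qquad |\partial^\beta a_\theta|,\ |\partial^\beta\Sigma_\theta|,\ |\partial^\beta G_\theta|\leq\Lambda,\qquad |\partial^\beta\Sigma_\theta(x)-\partial^\beta\Sigma_\theta(x')|\leq\Lambda|x-x'|^\alpha.
\end{equation}
In general we only ask for such bounds near each point $x$, with constant $e^{\kappa(1+U(x))}$, where $U$ is a Lyapunov function. The algorithm takes $(U,\kappa,\alpha)$ as input.

\subsubsection{Localization}

For $l\geq0$ let $\chi_l=\min\{1,(l+1-U)^+\}$. Model $l$ is given by
$$a^l_\theta=\chi_la_\theta,\qquad \Sigma^l_\theta=\chi_l\Sigma_\theta+(1-\chi_l)I,\qquad G^l_\theta(x_{0:T})=G_\theta(x_{0:T})\prod_{t=0}^T\chi_l(x_t).$$
Its likelihood is denoted $p^l$. In the expectations defining $p$ and $p^l$ the initial point has law $\mu$, since $g_{\theta,0}$ is included in $G_\theta$. Model $l$ agrees with the original model on $\{U\leq l\}$ and is $\Lambda_l$-bounded for $\Lambda_l=e^{\kappa(l+4)}$.

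\subsection{A Weighted Transition}\label{sec:step}

Consider a $\Lambda$-bounded model and set
\begin{equation}\label{eq:tuning}
\nu=\alpha/2,\qquad \varsigma=d+4k+5,\qquad \Delta=1/\lceil\Lambda^{\varsigma/\nu}\rceil,\qquad M=\Delta^{-3}.
\end{equation}
Let $\phi_A$ be the $\mathcal{N}(0,A)$ density and $\rho_t=\phi_{2\Lambda tI}$. The parametrix kernels are
$$Z^\theta_t(x,y)=\phi_{t\Sigma_\theta(y)}(y-x),\qquad K^\theta_t(x,y)=a_\theta(x)\cdot\nabla_xZ^\theta_t(x,y)+\tfrac12\mathrm{tr}\big[(\Sigma_\theta(x)-\Sigma_\theta(y))\nabla_x^2Z^\theta_t(x,y)\big].$$

\begin{algo}[Density ratio at $(x,y)$]\label{alg:ratio}\leavevmode
\begin{enumerate}
\item Draw $n\geq0$ with probability $2^{-n-1}$, and $(s_0,\dots,s_n)/\Delta$ from the Dirichlet$(1,\nu,\dots,\nu)$ law.
\item Sample a Brownian bridge from $z_0=x$ to $z_{n+1}=y$, with covariance $2\Lambda I$ per unit time, at times with gaps $s_0,\dots,s_n$. Call the intermediate points $z_1,\dots,z_n$.
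\item Return the function of $\theta$
$$R_\theta(x,y)=\frac{2^{n+1}(\Gamma(\nu)\Delta^\nu)^n}{\Gamma(1+n\nu)}\,\frac{Z^\theta_{s_0}(z_0,z_1)}{\rho_{s_0}(z_1-z_0)}\prod_{i=1}^n\frac{s_i^{1-\nu}K^\theta_{s_i}(z_i,z_{i+1})}{\rho_{s_i}(z_{i+1}-z_i)}.$$
\end{enumerate}
\end{algo}

A product of $T/\Delta$ such ratios may be exponentially large in $1/\Delta$. The next step keeps the moments of the product bounded, for $\theta$ near a reference value $\vartheta$.

\begin{algo}[Weighted transition from $x$, with reference $\vartheta$]\label{alg:step}\leavevmode
\begin{enumerate}
\item Draw $Y^1,\dots,Y^M$ independently from $\mathcal{N}(x,2\Lambda\Delta I)$. For each $i$, let $w^i_\theta$ be the average of $M$ conditionally independent copies of $R_\theta(x,Y^i)$.
\item Put $u^i=|w^i_\vartheta|+\Delta$ and $S=M^{-1}\sum_iu^i$. Draw an index $\iota$ with probabilities proportional to the $u^i$.
\item Return $x'=Y^\iota$ and the weight function $W_\theta=Sw^\iota_\theta/u^\iota$.
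\end{enumerate}
\end{algo}

\subsection{Coupled Likelihood Estimates}

Fix a piecewise polynomial $C^k$ probability density $\psi$ supported in $[-1,1]^m$. For $i\leq l$, regard model $i$ as $\Lambda_l$-bounded, and let $\Delta=\Delta_l$ and $M$ be given by \eqref{eq:tuning} with $\Lambda=\Lambda_l$. Draw $\vartheta$ uniformly on $\Theta^+$ and, independently, $x_0\sim\mu$. Apply Algorithm \ref{alg:step} to model $i$ for $T/\Delta$ steps, obtaining states $x_n$ and weights $W_{n,\theta}$. For $\theta\in\Theta$ put
$$F^{i,l}(\theta)=\mathrm{vol}(\Theta^+)\,M^m\psi(M(\theta-\vartheta))\;G^i_\theta(x_0,x_{1/\Delta},\dots,x_{T/\Delta})\prod_{n=1}^{T/\Delta}W_{n,\theta}.$$
We couple $F^{l,l}$ and $F^{l-1,l}$ through common random numbers. The two runs share $\vartheta$, $x_0$, the orders and time gaps in Algorithm \ref{alg:ratio}, the displacement of every sampled point from the current state, and the uniform variables that select $\iota$. Set $D_0=F^{0,0}$ and $D_l=F^{l,l}-F^{l-1,l}$.

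\subsection{Final Algorithm}\label{sec:final}

Draw $L\geq0$ with $\Pb(L\geq l)=e^{-8\gamma\varsigma\kappa l/\nu}$, so that its mass function satisfies $\Pb_L(l)\asymp\Delta_l^{8\gamma}$. Set
\begin{equation}\label{eq:F}
F=D_L/\Pb_L(L).
\end{equation}
The estimator $\widehat\theta$ is the output of Algorithm \ref{alg:main} applied to independent copies of this $F$. It uses no information about the location of $\ts$ or the shape of $p$.

\subsection{Theoretical Results}\label{sec:theory}

The assumptions are stated in Appendix \ref{app:ass}. (H1) is a Lyapunov condition and (H2) is the local form of \eqref{eq:bounded}. (H3) says that the global maximizer is unique, and (H4) that it is interior and non-degenerate. (H5) describes bounded models with known constants.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Assume (H1-4) with $k\geq3$. The estimator of Section \ref{sec:final} satisfies
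$$\E[\widehat\theta]=\ts,\qquad \E|\widehat\theta|^q<\infty\ \text{ for all }q\geq1,\qquad \E\big[\mathrm{cost}(\widehat\theta)^{(k-1)/2}\big]<\infty.$$
In particular, its variance and its expected cost are finite.
\item[(ii)] Assume (H5). The estimator of Appendix \ref{app:range} takes values in $\Theta$ and has mean $\ts$. Its expected cost is bounded by a constant that depends only on $(\Lambda,\lambda,\alpha,d,T,\Theta)$.
\item[(iii)] Assume only (H1-3), with $k=3$. The estimator of Appendix \ref{app:flat} terminates almost surely, has mean $\ts$ and has finite moments of all orders.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition \ref{prop:sampler} provides the samplers. The three parts then follow from Propositions \ref{prop:debias}, \ref{prop:range} and \ref{prop:flat} respectively.
\end{proof}

In case (i), the average of $n=\lceil\varepsilon^{-2}\rceil$ copies has mean square error $\mathcal{O}(\varepsilon^2)$ and expected cost $\mathcal{O}(\varepsilon^{-2})$. The slowest copy has expected cost at most $(n\E[\mathrm{cost}^\gamma])^{1/\gamma}=\mathcal{O}(\varepsilon^{-4/(k-1)})$. For models that are smooth in $\theta$, the parallel running time can thus be made an arbitrarily small power of $1/\varepsilon$. In case (ii), the average lies in $\Theta$ and Hoeffding's inequality gives non-asymptotic confidence regions for $\ts$.

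The next result shows that the rate is optimal and explains why we changed the estimator.

\begin{proposition}\label{prop:lower}\leavevmode
\begin{enumerate}
\item[(a)] There is a family of models satisfying (H5) with common constants on which any algorithm, biased or not, with expected cost at most $n\in\mathbb{N}$ has worst-case mean square error at least $3/(64n)$.
\item[(b)] Let $\theta_n$ be the MSA iterates of \cite{ajr} at the coarsest level. Suppose that $\theta_n\to\theta_\infty$ almost surely and $\liminf_nn\E|\theta_n-\theta_\infty|^2>0$. Then the estimator of \cite[Algorithm 2]{ajr} has infinite variance or infinite expected cost, whatever its iteration numbers and randomization probabilities.
\end{enumerate}
\end{proposition}

The lower bound assumed in (b) holds whenever the iterates obey a central limit theorem with non-zero covariance at a rate no faster than $n^{-1/2}$; see \cite{fort} for such theorems.

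Theorem \ref{thm:main} is a statement about complexity for a fixed model and data set. The tuning \eqref{eq:tuning} is very conservative, and the constants are large and may grow exponentially or faster with $T$. We report no simulations and make no claim that the method is faster than MSA at moderate accuracy.

\appendix
\section{Proofs}\label{app}

\subsection{Structure and Notations}

After listing the assumptions, we treat the three estimators for an abstract sampler in Sections \ref{app:debias}--\ref{app:flat}. Section \ref{app:sampler} verifies \eqref{eq:sampler} for diffusions and Section \ref{app:lower} proves Proposition \ref{prop:lower}.

We write $\|\cdot\|_q$ for the $L^q$ norm. Constants $C$ and $C_q$ may change between lines and never depend on a level or a sample size. We repeatedly use the Marcinkiewicz--Zygmund (MZ) inequality: for $q\geq2$, the average of $N$ independent copies of a centred variable $V$ has $L^q$ norm at most $C_qN^{-1/2}\|V\|_q$.

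\subsection{Assumptions}\label{app:ass}

The functions $a,\Sigma,G$ are jointly measurable and $C^k$ in $\theta\in\Theta^+$. Let $\mathcal{L}_\theta=a_\theta\cdot\nabla+\frac12\mathrm{tr}(\Sigma_\theta\nabla^2)$.

\begin{itemize}
\item[\textbf{(H1)}] There is a $C^2$ function $U:\R^d\to[0,\infty)$ with $|\nabla U|\leq1$ and $U(x)\to\infty$ as $|x|\to\infty$. For every $q\geq1$, $\mu(e^{qU})<\infty$ and $\mathcal{L}_\theta e^{qU}\leq C_qe^{qU}$ for all $\theta\in\Theta^+$.
\item[\textbf{(H2)}] There are $\kappa\geq1$ and $\alpha\in(0,1]$ such that, with $\Lambda(x)=e^{\kappa(1+U(x))}$, for $\theta\in\Theta^+$, $|\beta|\leq k$ and $|x-x'|\leq1$,
\begin{gather*}
\Sigma_\theta(x)\geq\Lambda(x)^{-1}I,\qquad |\partial^\beta a_\theta(x)|,\ |\partial^\beta\Sigma_\theta(x)|\leq\Lambda(x),\qquad |\partial^\beta G_\theta(x_{0:T})|\leq\max_t\Lambda(x_t),\\
|\partial^\beta\Sigma_\theta(x)-\partial^\beta\Sigma_\theta(x')|\leq\Lambda(x)|x-x'|^\alpha.
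\end{gather*}
\item[\textbf{(H3)}] The function $p$ has a unique global maximizer $\ts$ on $\Theta$.
\item[\textbf{(H4)}] The point $\ts$ is interior to $\Theta$ and $\nabla^2p(\ts)$ is negative definite.
\item[\textbf{(H5)}] Constants $\Lambda,\alpha$ and $\lambda>0$ are known such that \eqref{eq:bounded} holds with $k=6$, $\mathrm{dist}(\ts,\partial\Theta)\geq\lambda$, and $p(\theta)\leq p(\ts)-\lambda|\theta-\ts|^2$ on $\Theta$.
\end{itemize}

With $U=\frac12\log(1+|x|^2)$, (H1-2) cover the Lipschitz, uniformly elliptic diffusions of \cite[(D1)]{ajr}, provided that the bounds are uniform in $\theta$, the $\theta$-derivatives of $a$ and $G$ up to order $k$ grow polynomially, and $\mu$ has all moments. With $U=\sqrt{1+x^2}$ they also cover the drift $(\theta_1-\theta_2e^{\theta_3x})/\theta_3$, $\theta_2,\theta_3>0$, of the population model in \cite{ajr}, because $a_\theta U'$ is bounded above.

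Our assumptions are not formally weaker than (A1-9) of \cite{ajr}; for example, we use a third $\theta$-derivative of the coefficients. On the other hand, we allow several stationary points, and we need neither a lower bound on $g_\theta$ nor the global minorization (A8) of the Euler kernel. That minorization fails at fine levels for every globally Lipschitz drift. Indeed, the mean $v$ of an Euler step then tends to infinity with the starting point, and a Gaussian law with mean $v$ gives mass at most $2R/(|v|-R)$ to the centred ball of radius $R<|v|$.

\subsection{Proofs for Algorithm \ref{alg:main}}\label{app:debias}

For $q>m$, the Sobolev inequality gives $\|h\|_{C^{k-1}}^q\leq C_q\sum_{|\beta|\leq k}\int_\Theta|\partial^\beta h|^q$. Applying MZ under the integral, any $k$-sampler satisfies
\begin{equation}\label{eq:lln}
\big\|\,\|\overline F_N-p\|_{C^{k-1}}\big\|_q\leq C_qN^{-1/2}\qquad\text{for all }q\geq1.
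\end{equation}
Let $z(h)=(\nabla h(\ts),\dots,\nabla^rh(\ts))$, a finite-dimensional linear function of $h$.

\begin{lemma}\label{lem:expand}
Assume \eqref{eq:sampler} and (H3-4). There is an $\R^m$-valued polynomial $Q$ of degree at most $r$, with $Q(0)=\ts$, such that for all $q\geq1$
$$\big\|\Psi(F_1,\dots,F_N)-Q(z(\overline F_N-p))\big\|_q\leq C_qN^{-\gamma}.$$
\end{lemma}

\begin{proof}
Choose $\lambda>0$ with $-\nabla^2p(\ts)\geq4\lambda I$ and put $B=\E\|F\|_{C^k}+1$. Choose $\eta\leq\lambda/B$ such that the closed ball $\mathsf{B}$ of radius $\eta$ about $\ts$ lies in $\Theta$. Write $f=\overline F_N$, $h=f-p$ and $\delta=\|h\|_{C^{k-1}}$. For a small constant $\delta_0>0$, let
$$E=\{\|f\|_{C^k}\leq B,\ \delta\leq\delta_0\}.$$
By \eqref{eq:lln}, and by MZ for the variables $\|F_i\|_{C^k}$, we have $\Pb(E^c)\leq C_qN^{-q}$ for all $q$. Since $\Psi$ is bounded and $z(h)$ has bounded moments, the Cauchy--Schwarz inequality disposes of $E^c$ for any fixed polynomial $Q$. It is therefore enough to work on $E$, and with $N$ large.

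If $\delta_0\leq\lambda\min(1,\eta/4)$, then $-\nabla^2f\geq2\lambda I$ on $\mathsf{B}$, and $|\nabla f(\ts)|\leq\delta$. The maximizer $\theta_f$ of $f$ on $\mathsf{B}$ thus satisfies $|\theta_f-\ts|\leq\delta/\lambda\leq\eta/4$ and is a critical point. By (H3) and compactness, the grid maximizer is within $\eta/4$ of $\ts$ when $\delta_0$ is small and $N$ is large. A Newton step from a point at distance $e\leq\eta/2$ from $\theta_f$ ends at distance at most $Be^2/(4\lambda)\leq e^2/(4\eta)$. Hence the projection is never active and
$$|\Psi-\theta_f|\leq4\eta\,8^{-2^b}\leq4\eta\,8^{-N}.$$

Let $h_z$ be the polynomial of degree at most $r$ that vanishes at $\ts$ and has derivatives $z$ there. By the implicit function theorem, for small $z$ the equation $\nabla p+\nabla h_z=0$ has a solution $\theta(z)$ of class $C^{r+1}$, with $\theta(0)=\ts$. Let $Q$ be its Taylor polynomial of degree $r$ at $0$. For $z=z(h)$ and $\delta_0$ small, we have $\theta(z)\in\mathsf{B}$, $|\theta(z)-\ts|\leq C\delta$ and $|\theta(z)-Q(z)|\leq C\delta^{r+1}$. Taylor's formula also gives
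$$|\nabla f(\theta(z))|=|\nabla(h-h_z)(\theta(z))|\leq C\delta|\theta(z)-\ts|^r\leq C\delta^{r+1}.$$
By strong concavity, $|\theta_f-\theta(z)|\leq C\delta^{r+1}$. As $r+1=2\gamma$, the claim follows from \eqref{eq:lln}.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $Q$ be a polynomial of degree at most $r$ and let $z_1,\dots,z_{2r}$ be vectors. For $1\leq s\leq2r$, let $Q_s$ be the average of $Q(s^{-1}\sum_{i\in\mathsf{S}}z_i)$ over all subsets $\mathsf{S}\subset\{1,\dots,2r\}$ of size $s$. Then $\sum_{s=1}^rc_s(Q_{2s}-Q_s)=0$.
\end{lemma}

\begin{proof}
Constants cancel, so by linearity we may take $Q(z)=\widetilde Q(z,\dots,z)$ with $\widetilde Q$ multilinear of order $n\in\{1,\dots,r\}$. A uniform subset of size $s$ contains $v$ given indices with probability $(s)_v/(2r)_v$, where $(s)_v=s(s-1)\cdots(s-v+1)$. Thus
$$Q_s=\sum_{i_1,\dots,i_n}\widetilde Q(z_{i_1},\dots,z_{i_n})\,\frac{s^{-n}(s)_v}{(2r)_v},$$
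where $v\in\{1,\dots,n\}$ is the number of distinct indices among $i_1,\dots,i_n$. The polynomial $(s)_v$ has degree at most $n$ and no constant term. Hence $Q_s$ is a polynomial in $1/s$ of degree at most $r-1$, and \eqref{eq:lagrange} applies.
\end{proof}

\begin{proposition}\label{prop:debias}
Assume \eqref{eq:sampler} and (H3-4). The output of Algorithm \ref{alg:main} has mean $\ts$ and finite moments of all orders, and its cost has a finite moment of order $\gamma$.
\end{proposition}

\begin{proof}
Let $z_i$ be the value of $z(\cdot-p)$ at the mean of block $i$. The blocks have equal size, so the value for a union of blocks is the average of the corresponding $z_i$. Apply Lemma \ref{lem:expand} to each of the fewer than $4^r$ unions. The polynomial parts cancel by Lemma \ref{lem:cancel}, and so $\|\xi_j\|_q\leq C_q2^{-\gamma j}$. Since $\Pb_J(j)\geq\frac12\Pb(J\geq j)$,
$$\E|\widehat\theta|^q=\sum_j\Pb_J(j)^{1-q}\,\E|\xi_j|^q\leq C_q\sum_j(j+1)^{(m\gamma+2)(q-1)}2^{-\gamma j}<\infty.$$
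Put $t(N)=\E[\Psi(F_1,\dots,F_N)]$. Lemma \ref{lem:expand} and \eqref{eq:lln} give $t(N)\to\ts$. The means of the $\xi_j$ telescope, and $\sum_sc_s=1$, so
$$\E[\widehat\theta]=\sum_j\E[\xi_j]=\lim_{j\to\infty}\sum_{s=1}^rc_s\,t(s2^j)=\ts.$$
Finally, $\xi_j$ uses $r2^j$ copies of $F$, each evaluated at no more than $C(j+1)^m$ points. By Minkowski's inequality its cost has $L^\gamma$ norm at most $C(j+1)^m2^j$. Hence $\E[\mathrm{cost}^\gamma]\leq C\sum_j(j+1)^{-2}<\infty$.
\end{proof}

\subsection{Modified Algorithm with Values in $\Theta$}\label{app:range}

\begin{proposition}\label{prop:range}
Suppose that $\E[F]=p$, $\E[\mathsf{C}]<\infty$ and $\|F\|_{C^6}\leq B-1$ surely, for a known $B$. Suppose that $p$ and $\ts$ satisfy the conditions in (H5) for a known $\lambda$. Then one can generate a $\Theta$-valued vector with mean $\ts$ at expected cost at most $C(B,\lambda,\Theta)\E[\mathsf{C}]$.
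\end{proposition}

Let $\mathcal{B}$ be the open ball of radius $B$ in $C^6(\Theta)$. For a $C^4$ map $\Phi:\mathcal{B}\to\R^m$, let $[\Phi]$ be the supremum of the norms of its Fr\'echet derivatives of orders $0$ to $4$. All constants in this section can be computed from $(B,\lambda,\Theta)$. The maximizer is not a smooth function on $\mathcal{B}$, so we first replace it by one.

\begin{lemma}\label{lem:smooth}
Let $\eta=\lambda/(2B)$. There are $C^4$ maps $\Phi_j:\mathcal{B}\to\R^m$, $j\geq0$, depending only on $(B,\lambda,\Theta)$, such that $[\Phi_j]\leq C(1-\eta/2)^j$ and $\sum_j\Phi_j(p)=\ts$. The value $\Phi_j(f)$ and its directional derivatives up to order three can be computed from $\mathcal{O}(j+1)$ pointwise evaluations of $f$, of the directions, and of their derivatives.
\end{lemma}

\begin{proof}
We have $2\lambda I\leq-\nabla^2p(\ts)\leq BI$ and $B\geq1$, so $\eta\leq\min(1/4,\lambda/2)$. Take a finite net $(\vartheta_i)$ of the box $\{\theta\in\Theta:\mathrm{dist}(\theta,\partial\Theta)\geq\lambda\}$ with mesh $\lambda\eta^4/(32B)$, and define
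$$\tau(f)=\sum_i\vartheta_ie^{\beta f(\vartheta_i)}\Big/\sum_ie^{\beta f(\vartheta_i)}.$$
Some point of the net has $p\geq p(\ts)-\lambda\eta^4/32$, while points farther than $\eta^2/4$ from $\ts$ have $p\leq p(\ts)-\lambda\eta^4/16$. We can therefore fix $\beta=\beta(B,\lambda,\Theta)$ so that $|\tau(p)-\ts|\leq\eta^2/2$. The gradient and Hessian $(v,H)$ of $p$ at $\tau(p)$ then lie in the compact set
$$\{|v|\leq B\eta^2/2,\ -BI\leq H\leq-\tfrac32\lambda I\}.$$
Let $\omega$ be a piecewise polynomial $C^4$ function equal to $1$ on this set, with compact support in the open set $\{|v|<B\eta^2,\ H<-\lambda I\}$. Put $\chi(f)=\omega(\nabla f(\tau(f)),\nabla^2f(\tau(f)))$, and let $\mathcal{U}\subset\mathcal{B}$ be the set of $f$ for which this pair lies in that open set. The evaluation map $(f,\theta)\mapsto\nabla^if(\theta)$ is $C^{6-i}$ with bounded derivatives. Hence $\chi$ has four bounded derivatives. It is supported in $\mathcal{U}$, and $\chi(p)=1$.

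For $f\in\mathcal{U}$, we have $-BI\leq\nabla^2f\leq-B\eta I$ on the closed ball of radius $\eta$ about $\tau(f)$, which is interior to $\Theta$. The map $\mathsf{T}(f,\theta)=\theta+\nabla f(\theta)/B$ thus satisfies $|\partial_\theta\mathsf{T}|\leq1-\eta$ on this ball. It moves the centre by at most $\eta^2$, so it sends the ball into itself. Set $\theta_0=\tau(f)$ and $\theta_{j+1}=\mathsf{T}(f,\theta_j)$. Then $|\theta_{j+1}-\theta_j|\leq(1-\eta)^j$, and $\theta_j(p)\to\ts$.

For $1\leq i\leq4$, the chain rule in $f$ gives
$$D^i\theta_{j+1}=\partial_\theta\mathsf{T}(f,\theta_j)\,D^i\theta_j+\mathcal{P}_i,$$
where $\mathcal{P}_i$ is a fixed polynomial in $D\theta_j,\dots,D^{i-1}\theta_j$ and in the derivatives of $\mathsf{T}$ of order at most $i$ at $(f,\theta_j)$. Those derivatives of $\mathsf{T}$ are bounded and Lipschitz in $\theta$. By induction on $i$, $D^i\theta_j$ is bounded uniformly in $j$. Subtracting consecutive equations, $e_{i,j}=\|D^i(\theta_{j+1}-\theta_j)\|$ satisfies
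$$e_{i,j+1}\leq(1-\eta)e_{i,j}+C\sum_{i'<i}e_{i',j}.$$
A second induction gives $e_{i,j}\leq C(j+1)^i(1-\eta)^j$. Take $\Phi_0=\chi\theta_0$ and $\Phi_j=\chi\cdot(\theta_j-\theta_{j-1})$, extended by zero outside $\mathcal{U}$. Their directional derivatives are computed by differentiating the recursion.
\end{proof}

\begin{lemma}\label{lem:sure}
Let $[\Phi]<\infty$. There are vectors $V_n(\Phi)$, $n\geq2$, such that
$$|V_n(\Phi)|\leq C[\Phi]n^{-3}\ \text{ surely},\qquad \sum_{n\geq2}\E[V_n(\Phi)]=\Phi(p).$$
Each is computed from $F_1,\dots,F_n$ with a bounded number of evaluations of $\Phi$ and of its directional derivatives up to order three.
\end{lemma}

\begin{proof}
Put $w=F_1-F_2$ and $\Upsilon_n=\Phi(\overline F_n)-\Phi''(\overline F_n)[w,w]/(4n)$. The strong law in the separable space $C^6(\Theta)$ and bounded convergence give $\E[\Upsilon_n]\to\Phi(p)$. Set $V_2=\Upsilon_2$. For $n\geq3$ let
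$$v=\overline F_n-F_n,\qquad \tilde v=\frac{F_3+\dots+F_n}{n-2}-F_n,$$
and, with all derivatives taken at $\overline F_n$, let
$$V_n=\Upsilon_n-\Upsilon_{n-1}+\frac{\Phi'[v]}{n-1}+\Big\{\frac{\Phi''[v,v]}{2(n-1)^2}-\frac{\Phi''[w,w]}{4n(n-1)}\Big\}-\frac{\Phi'''[w,w,\tilde v]}{4(n-1)^2}.$$
Since $\overline F_{n-1}=\overline F_n+v/(n-1)$, Taylor's formula on the convex set $\mathcal{B}$ shows that $\Upsilon_{n-1}-\Upsilon_n$ equals the three added terms, with $v$ in place of $\tilde v$, up to an error of at most $C[\Phi]n^{-3}$. Also $\|v-\tilde v\|_{C^6}\leq4B/n$. This proves the sure bound.

Each added term has mean zero. For the first, use the exchangeability of $F_1,\dots,F_n$, and for the third that of $F_3,\dots,F_n$. For the second, any quadratic form $\mathsf{q}$ satisfies $\sum_{i\neq j}\mathsf{q}(F_i-F_j)=2n\sum_i\mathsf{q}(F_i-\overline F_n)$. By exchangeability, $\E\Phi''[w,w]=\frac{2n}{n-1}\E\Phi''[v,v]$, as required. Hence $\E[V_n]=\E[\Upsilon_n]-\E[\Upsilon_{n-1}]$, and the sum telescopes.
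\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:range}]
Draw independent $J\geq0$ and $N\geq2$ with $\Pb(J\geq j)=(1-\eta/2)^j$ and $\Pb(N\geq n)=4/n^2$, and put
$$Y=\frac{V_N(\Phi_J)}{\Pb_J(J)\Pb_N(N)}.$$
By the two lemmas, $\E[Y]=\ts$ and $|Y|\leq R$ surely, for a known $R$. The expected cost is at most $C\,\E[J+1]\,\E[N]\,\E[\mathsf{C}]$. Enlarge $R$ so that $\Theta\subset(-R,R)^m$.

We now use the linear Bernoulli factory of Huber \cite{huber}. Given $c>1$, $\epsilon>0$ and independent coins with unknown success probability $x\leq(1-\epsilon)/c$, it returns a coin with success probability $cx$. It needs at most $9.5c/\epsilon$ input coins on average, with bounded work per coin.

Fix a coordinate. Let $[a,b]$ be the corresponding side of $\Theta$, let $t\in[a+\lambda,b-\lambda]$ be that coordinate of $\ts$, and let $Y'$ be that coordinate of a fresh copy of $Y$. A coin with conditional success probability $(R-Y')/(2R)$ has success probability $(R-t)/(2R)$. One use of the factory turns this into $(R-t)/(R-a)$, and exchanging the outcomes gives $(t-a)/(R-a)$. A second use gives $(t-a)/(b-a)$. In both uses we may take $\epsilon=\lambda/(2R)$. Return $b$ on success and $a$ otherwise. This has mean $t$, and Wald's identity bounds the expected cost. Repeat for each coordinate.
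\end{proof}

\subsection{Modified Algorithm without Curvature}\label{app:flat}

Let $\Theta_n$ be a finite $1/n$-net of $\Theta$ and put
$$\mathsf{A}_n=\Big\{\theta\in\Theta_n:\ \overline F_n(\theta)\geq\max_{\Theta_n}\overline F_n-n^{-1/4}\Big\}.$$
For $j\geq0$, run through $n=2^j,2^{j+1},\dots$ until $\mathsf{A}_n$ has diameter at most $2^{-j}$, and let $\zeta_j$ be the first point of that set in a fixed ordering. Draw $J$ with $\Pb(J=j)=2^{-j-1}$ and return $2^{J+1}(\zeta_J-\zeta_{J-1})$, where $\zeta_{-1}=0$.

\begin{proposition}\label{prop:flat}
Assume \eqref{eq:sampler} and (H3). This procedure terminates almost surely, and its output has mean $\ts$ and finite moments of all orders.
\end{proposition}

\begin{proof}
By \eqref{eq:lln}, the event $E_n=\{\sup_\Theta|\overline F_n-p|\leq n^{-1/4}/3\}$ satisfies $\Pb(E_n^c)\leq C_qn^{-q}$ for all $q$. As $p$ is Lipschitz, for large $n$ and on $E_n$ the set $\mathsf{A}_n$ contains the point of $\Theta_n$ nearest to $\ts$ and is contained in $\{p\geq p(\ts)-2n^{-1/4}\}$. The diameter of the latter set tends to zero by (H3), so termination follows from the Borel--Cantelli lemma. For large $j$ we also have $|\zeta_j-\ts|\leq2^{1-j}$ on $\bigcap_{i\geq j}E_{2^i}$. Since $\Theta$ is bounded, $\|\zeta_j-\ts\|_q\leq C_q2^{-j}$. The $q$th moment of the output is thus at most $C_q\sum_j2^{j(q-1)}2^{-jq}<\infty$, and its mean is $\lim_j\E[\zeta_j]=\ts$.
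\end{proof}

\subsection{Proofs for the Likelihood Sampler}\label{app:sampler}

\begin{proposition}\label{prop:sampler}
Under (H1-2), \eqref{eq:F} is a $k$-sampler for $p$. For a $\Lambda$-bounded model there is a $k$-sampler for which $\|F\|_{C^k}$ (surely) and $\E[\mathsf{C}]$ are bounded by constants computable from $(\Lambda,\alpha,d,m,k,T)$.
\end{proposition}

We use the following facts from \cite[Chapters 7 and 10]{sv}. For a locally bounded measurable drift and a continuous positive definite diffusion matrix, the martingale problem is well posed up to explosion. The law of the solution until it leaves a bounded open set depends only on the coefficients in that set.

Under (H1), $e^{-C_qt+qU(X_t)}$ is a local supermartingale. Hence there is no explosion and
\begin{equation}\label{eq:exit}
\Pb_\theta\Big(\sup_{t\leq T}U(X_t)\geq l\Big)\leq C_qe^{-ql}\qquad\text{for all }q\geq1.
\end{equation}
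The cutoff $\chi_l$ is $1$-Lipschitz, and $\Lambda(x)\leq e^{\kappa(l+2)}$ on its support. So model $l$ satisfies \eqref{eq:bounded} with constant $3e^{\kappa(l+2)}\leq\Lambda_l$.

The next two lemmas concern a $\Lambda$-bounded model with transition semigroup $P^\theta_t$. Their constants do not depend on $\Lambda$, $x$, $\theta$ or $\vartheta$. Note from \eqref{eq:tuning} that $\Lambda^\varsigma\leq\Delta^{-\nu}\leq\Delta^{-1/2}$.

\begin{lemma}\label{lem:ratio}
We have $|\partial^\beta R_\theta(x,y)|\leq C\Delta^{-1/2}$ surely for $|\beta|\leq k$. Moreover, with $\overline R_\theta=\E[R_\theta]$, the function $y\mapsto\overline R_\theta(x,y)\rho_\Delta(y-x)$ is a density of $P^\theta_\Delta(x,\cdot)$.
\end{lemma}

\begin{proof}
Let $t\leq2$, $v=(y-x)/\sqrt t$ and $A=\Sigma_\theta(y)^{-1}$. Then $Z_t/\rho_t\leq C\Lambda^de^{-|v|^2/(4\Lambda)}$ and
$$K_t=Z_t\Big\{t^{-1/2}a_\theta(x)\cdot Av+\frac1{2t}\mathrm{tr}\big[(\Sigma_\theta(x)-\Sigma_\theta(y))(Avv^\top A-A)\big]\Big\}.$$
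Every $\theta$-derivative of $\Sigma_\theta(x)-\Sigma_\theta(y)$ is at most $\Lambda t^\nu|v|^\alpha$. So the terms in braces are bounded by expressions $Ct^{\nu-1}\Lambda^i|v|^j$ with $i+j/2\leq5$. Since $\partial A=-A(\partial\Sigma)A$ and $2\,\partial\log Z_t=v^\top A(\partial\Sigma)Av-\mathrm{tr}(A\,\partial\Sigma)$, each $\theta$-derivative raises $i+j/2$ by at most $4$. Using $|v|^je^{-|v|^2/(4\Lambda)}\leq C\Lambda^{j/2}$, we obtain
\begin{equation}\label{eq:kernels}
|\partial^\beta Z_t(x,y)|+t^{1-\nu}|\partial^\beta K_t(x,y)|\leq C\Lambda^\varsigma\rho_t(y-x).
\end{equation}
Leibniz's rule and $\Lambda^\varsigma\Delta^\nu\leq1$ now give
$$|\partial^\beta R_\theta|\leq\Lambda^\varsigma\sup_{n\geq0}\frac{(n+1)^kC^{n+1}}{\Gamma(1+n\nu)}\leq C\Delta^{-1/2}.$$

Regard the kernels as integral operators, and let $f$ be bounded and continuous. For $\epsilon>0$ the function $(s,x)\mapsto Z_{t-s+\epsilon}f(x)$ has bounded derivatives on $[0,t]\times\R^d$, and $\partial_s+\mathcal{L}_\theta$ maps it to $K_{t-s+\epsilon}f$. It\^o's formula gives
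$$P_tZ_\epsilon f=Z_{t+\epsilon}f+\int_0^tP_sK_{t-s+\epsilon}f\,ds.$$
By continuity of $\Sigma_\theta$, $Z_\epsilon f\to f$ boundedly and pointwise as $\epsilon\to0$. Dominated convergence and \eqref{eq:kernels} then yield $P_t=Z_t+\int_0^tP_sK_{t-s}\,ds$ for $t\leq\Delta$, as an identity between finite kernels. After $n$ iterations of this identity, the remainder has norm at most $C^n/\Gamma(1+n\nu)\to0$. Therefore
$$P_\Delta=\sum_{n\geq0}\int_{s_0+\dots+s_n=\Delta}Z_{s_0}K_{s_1}\cdots K_{s_n}\,ds_1\cdots ds_n.$$
In Algorithm \ref{alg:ratio}, $(s_1,\dots,s_n)$ has density $\Gamma(1+n\nu)(\Gamma(\nu)\Delta^\nu)^{-n}\prod_{i\geq1}s_i^{\nu-1}$. The bridge points have density $\prod_{i\geq0}\rho_{s_i}(z_{i+1}-z_i)/\rho_\Delta(y-x)$. Multiplying $R_\theta\,\rho_\Delta(y-x)$ by these densities and by $2^{-n-1}$ gives the integrand of the $n$th term.
\end{proof}

\begin{lemma}\label{lem:step}
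In Algorithm \ref{alg:step}, for bounded measurable $f$:
\begin{enumerate}
\item[(a)] $\E[W_\theta f(x')]=P^\theta_\Delta f(x)$ for all $\theta\in\Theta^+$;
\item[(b)] $\|S-1\|_q\leq C_q\Delta$ for all $q\geq1$, and $|\E[f(x')]-P^\vartheta_\Delta f(x)|\leq C\Delta\sup|f|$;
\item[(c)] if $|\theta-\vartheta|_\infty\leq1/M$, then $|W_\theta|\leq(1+C\Delta)S$ and $|\partial^\beta W_\theta|\leq C\Delta^{-2}S$ for $|\beta|\leq k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Averaging over $\iota$ gives $\E[W_\theta f(x')]=\E[w^1_\theta f(Y^1)]$, so (a) follows from Lemma \ref{lem:ratio}.

The variables $\overline R^i=\overline R_\vartheta(x,Y^i)$ are independent, non-negative almost surely, have mean one and are at most $C\Delta^{-1/2}$. Since $\Delta^{-1/2}M^{-1/2}=\Delta$, MZ gives $\|M^{-1}\sum_i\overline R^i-1\|_q\leq C_q\Delta$. Applied conditionally on $Y^i$, it also gives $\|w^i_\vartheta-\overline R^i\|_q\leq C_q\Delta$. Hence $\|u^i-\overline R^i\|_q\leq C_q\Delta$, and the bound on $S$ follows. Next, $\E[Sf(x')]=\E[u^1f(Y^1)]$ and $P^\vartheta_\Delta f(x)=\E[\overline R^1f(Y^1)]$. The difference in (b) is thus at most $(\E|S-1|+\E|u^1-\overline R^1|)\sup|f|$.

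For (c), Lemma \ref{lem:ratio} gives $|\partial^\beta w^i_\theta|\leq C\Delta^{-1/2}$ and $|w^i_\theta|\leq|w^i_\vartheta|+C\Delta^{5/2}$. Now use $u^i\geq\Delta$.
\end{proof}

\begin{lemma}\label{lem:level}
Assume (H1-2). There is $b=b(m,k)$ such that for $i\leq l$ and $q\geq1$, $\E[F^{i,l}]=p^i$ and $\E\|F^{i,l}\|_{C^k}^q\leq C_q\Delta_l^{-bq}$.
\end{lemma}

\begin{proof}
Condition on $\vartheta$ and apply Lemma \ref{lem:step}(a) from the last step to the first. This shows that $G^i_\theta\prod_nW_{n,\theta}$ has conditional mean $p^i(\theta)$. The remaining factor of $F^{i,l}(\theta)$ has mean one, because $\theta+[-1/M,1/M]^m\subset\Theta^+$.

That factor vanishes unless $|\theta-\vartheta|_\infty\leq1/M$. A derivative of order at most $k$ of $F^{i,l}$ is a sum of at most $C\Delta^{-k}$ products, in each of which at most $k$ weights are differentiated. By Lemma \ref{lem:step}(c), and since $(1+C\Delta)^{T/\Delta}\leq e^{CT}$,
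$$\|F^{i,l}\|_{C^k}\leq CM^{m+k}\Lambda_l\,\Delta^{-3k}\prod_nS_n\leq C\Delta^{-b}\prod_nS_n,$$
where $S_n$ is the value of $S$ at step $n$. Lemma \ref{lem:step}(b) and successive conditioning give $\E\prod_nS_n^q\leq(1+C_q\Delta)^{qT/\Delta}\leq e^{qC_qT}$.
\end{proof}

\begin{lemma}\label{lem:couple}
Assume (H1-2). Then $\Pb(D_l\not\equiv0)\leq C_qe^{-ql}$ for all $q\geq1$.
\end{lemma}

\begin{proof}
Let $l\geq2$, condition on $\vartheta$, and let $(x_n)$ be the states of the run for model $l$. Let $E$ be the event that every sampled point is within distance $1$ of the state from which it was generated. There are $T\Delta^{-7}$ bridges, and each one, together with its Gaussian endpoint, samples a Brownian path on $[0,\Delta]$. Therefore
$$\Pb(E^c)\leq2dT\Delta^{-7}e^{-1/(4d\Lambda_l\Delta)}\leq C_qe^{-ql},$$
because $\Lambda_l\Delta\leq\Delta^{1/2}$. Let $n_*$ be the first $n$ with $U(x_n)>l-2$. On $E\cap\{n_*>T/\Delta\}$ all sampled points lie in $\{U\leq l-1\}$, where models $l$ and $l-1$ agree. By induction on the steps, the two runs then coincide and $D_l\equiv0$.

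Put $V=e^{qU}$, fix $x$ with $U(x)\leq l-2$, and let $f(y)=V(y)\one\{|y-x|\leq1\}$, so that $f\leq e^qV(x)$. Let $\tau$ be the exit time from the unit ball about $x$ of the diffusion of model $l$ started at $x$. On that ball its generator is $\mathcal{L}_\vartheta$. Also $\Pb(\tau\leq\Delta)\leq C\Lambda_l^2\Delta^2\leq C\Delta$, by the Burkholder--Davis--Gundy inequality with exponent four. By (H1),
$$P^\vartheta_\Delta f(x)\leq\E[V(X_{\Delta\wedge\tau})]+e^qV(x)\Pb(\tau\leq\Delta)\leq(1+C_q\Delta)V(x).$$
By Lemma \ref{lem:step}(b), the same bound holds for $\E[f(x')]$ with a larger $C_q$. Hence
$$(1+C_q\Delta)^{-n}V(x_n)\prod_{i=1}^n\one\{|x_i-x_{i-1}|\leq1\},$$
stopped at $n_*$, is a non-negative supermartingale. It follows that $\Pb(E,\ n_*\leq T/\Delta)\leq e^{C_qT}\mu(V)e^{-q(l-2)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sampler}]
By Lemmas \ref{lem:level} and \ref{lem:couple} and the Cauchy--Schwarz inequality,
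$$\E\|F\|_{C^k}^q=\sum_l\Pb_L(l)^{1-q}\,\E\|D_l\|_{C^k}^q\leq C_q\sum_l\Delta_l^{-8\gamma(q-1)-bq}\,\Pb(D_l\not\equiv0)^{1/2}.$$
This is finite, because $\Delta_l^{-1}$ grows at a fixed exponential rate while the probability decays faster than any exponential. Consequently $\E[F(\theta)]=\lim_lp^l(\theta)$.

Let $U^*=\sup_{t\leq T}U(X_t)$ for the original diffusion. Model $l$ and the original model have the same law until $U$ reaches $l$, so
$$|p^l(\theta)-p(\theta)|\leq\E_\theta\big[(\Lambda_l+e^{\kappa(1+U^*)})\one\{U^*\geq l\}\big].$$
This tends to zero by \eqref{eq:exit}. Generating or evaluating $D_l$ involves $\mathcal{O}(\Delta_l^{-7})$ bridges of geometric length, and the derivatives of a product can be accumulated one factor at a time. Hence $\E[\mathsf{C}^\gamma]\leq C\sum_l\Delta_l^{8\gamma}\Delta_l^{-7\gamma}<\infty$.

For a $\Lambda$-bounded model, let $x_0\sim\mu$ and let $(x_n)$ be a random walk whose increments have density $\rho_\Delta$. With conditionally independent ratios, take
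$$F(\theta)=G_\theta(x_0,x_{1/\Delta},\dots,x_{T/\Delta})\prod_{n=1}^{T/\Delta}R_\theta(x_{n-1},x_n).$$
Lemma \ref{lem:ratio} gives $\E[F]=p$ and the sure bound on $\|F\|_{C^k}$. The cost is that of $T/\Delta$ bridges.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

(a) We use the classical averaging argument for randomized integration; see \cite{novak}. Take $d=T=1$, $a=0$, $\sigma=1$, $X_0=0$ and $\Theta=[-1,2]$. For measurable $f:\R\to\{0,1\}$, let $g_\theta(x,\cdot)$ equal $1-(\theta-f(x))^2/16$ on $[0,1]$ and $(\theta-f(x))^2/16$ on $(1,2]$. With $y_1=1/2$,
$$\ts=\E[f(B_1)],\qquad p(\theta)=p(\ts)-(\theta-\ts)^2/16,$$
so (H5) holds with constants that do not depend on $f$. Split $\R$ into $4n$ intervals of equal standard Gaussian mass, and let the values of $f$ on them be independent fair bits. Each operation reveals at most one bit. If $N$ bits have been revealed when the algorithm stops, the conditional variance of $\ts$ is $(4n-N)/(64n^2)$. Since $\E[N]\leq n$, the mean square error averaged over $f$ is at least $3/(64n)$.

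(b) Let $(N_j)$ be the increasing iteration numbers. For each $j\geq1$, with some probability $\pi_j>0$ the estimator equals $\xi_j/\pi_j$, where $\xi_j=\theta_{N_j}-\theta_{N_{j-1}}$, and it then costs at least $N_j$. Finite variance and finite expected cost would give $\sum_j\|\xi_j\|_2^2/\pi_j<\infty$ and $\sum_j\pi_jN_j<\infty$. By the Cauchy--Schwarz inequality, $\sum_j\sqrt{N_j}\,\|\xi_j\|_2<\infty$. Fatou's lemma then yields
$$\sqrt{N_j}\,\|\theta_{N_j}-\theta_\infty\|_2\leq\sum_{i>j}\sqrt{N_i}\,\|\xi_i\|_2\longrightarrow0,$$
which contradicts the hypothesis. \qed

\end{document}
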